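# Laplacian Matrix Sampling with Few Candidates: Tight Bounds for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Laplacian matrix sampling (LMS), the nodes running decentralized stochastic gradient descent draw each communication pattern from a stored list of $n$ weighted Laplacian matrices, under a budget on the expected cost. We ask how much of the best achievable spectral gap is lost because the list is short, and we determine the worst-case loss up to absolute constants. For energy costs on $m$ nodes, the loss factor is $\Theta(m^2)$ with one candidate and $\Theta(1+m/n)$ with any $n\ge2$. The second candidate is thus worth a factor of $m$, while every later doubling is worth only a constant. We also find the exact order of the loss, for every $n$, in terms of the maximum degree and the optimal gap alone. In particular, on bounded-degree networks $\Theta(\log m)$ candidates are necessary and sufficient for a constant loss, whereas existing sparsification theorems give $O(m)$. For communication time, the logarithm disappears. The main tool is a new inequality that bounds the electrical current passing through nodes in terms of edge connectivity.**

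***Index Terms*—Decentralized learning, Laplacian matrix sampling, number of candidates, spectral gap, electrical flows.**

## I. Introduction

The communication cost of decentralized learning depends heavily on which links are used in each iteration. Chiu, Zhang, He, Wang, and Swami [1] proposed to make this choice by sampling from a precomputed list of weighted Laplacian matrices. The list and its probabilities are designed to maximize a spectral gap, which controls the convergence bound, subject to a budget on the expected cost per iteration.

The length $n$ of the list is a resource in its own right. It determines how many configurations the nodes must store and support, and how many variables the optimization of the probabilities has. In [1], $n$ is treated as given. The experiments there, on networks of 21 and 33 nodes, found that 20 candidates perform almost as well as 3091.

This observation raises a question: *if the candidates are chosen as well as possible, how much is lost by having only $n$ of them?* A short list hurts in two ways. Links that are needed at very different frequencies must share a candidate, so some of them are paid for too often. Links that meet at one node must also share a candidate, so their weights have to be small. We show that these two effects account for the entire worst-case loss.

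### A. Related Work

**Randomized mixing matrix design.** Random pairwise averaging was optimized in [2]. For decentralized parallel stochastic gradient descent (D-PSGD) [3], MATCHA [4] samples matchings and LMS [1] samples general Laplacians. Later works treat per-node energy [5], [6] and grow the list adaptively [7]. To our knowledge, none of them bounds the loss as a function of the length of the list.

**Sparsification.** The closest result is due to de Carli Silva, Harvey, and Sato [8]. They show that a sum of $m\times m$ positive semi-definite matrices is approximated within a factor $1+\epsilon$ by $O(m/\epsilon^2)$ reweighted terms. Applied jointly to the Laplacians, their squares, their costs, and their probabilities, this yields a constant loss with $O(m)$ candidates. It gives no guarantee for shorter lists. Going further requires rebuilding the candidates. Our first step uses the Kadison–Singer theorem [9] in the form proved in [10]. Its use for rounding under a cost constraint follows [11].

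**Scheduling and network design.** Quantizing rates and then edge-coloring them is a known way to limit the number of configurations of a switch [12]. There the rates are prescribed, whereas we must choose them. Our separation of a backbone from the other links is in the spirit of rent-or-buy design [13], and it relies on the Steiner forest theorem of [14], [15].

### B. Summary of Contributions

1) For energy costs, we prove that the worst-case loss on $m$ nodes is $\Theta(m^2)$ for $n=1$ and $\Theta(1+m/n)$ for $n\ge 2$ (Theorem IV.2).
2) For maximum degree $\Delta$ and optimal gap at least $1/N$, we determine the worst-case loss for every $n$, with no dependence on $m$ (Theorem IV.3).
3) We show that a constant loss takes $\Theta(D\log(2M/D))$ candidates for energy costs and $\Theta(D)$ for communication time, where $M=\min\{m,N\}$ and $D=\min\{\Delta,M\}$ (Theorems IV.4 and IV.5).

**Roadmap.** Section II formulates the problem, and Section III reduces it to a covering problem. Section IV gives the design and the main theorems, Section V gives the matching hard instances, and Section VI concludes. **Proofs are collected in the Appendix.**

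## II. Background and Problem Formulation

### A. Notations

The base topology $G=(V,E)$ is a connected simple graph with $2\le|V|\le m$. Let $b_e$ be the signed incidence vector of link $e$, and let $J:=\mathbf 1\mathbf 1^\top/|V|$. A *rate vector* is any $w\in\mathbb R_{\ge0}^E$. We write
$$L(w):=\sum_e w_eb_eb_e^\top,\qquad d_i(w):=\sum_{e\ni i}w_e,\qquad d_{\max}(w):=\max_i d_i(w),$$
and call $d_i(w)$ the *load* of node $i$. The second smallest eigenvalue of $L(w)$ is $\lambda_2(w)$, and $\deg_i(w)$ is the number of links at $i$ in the support of $w$.

For $S\subset V$, $\partial S$ is the set of links leaving $S$. For $B\subseteq E$, $w(B):=\sum_{e\in B}w_e$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

### B. Decentralized Learning

A *design* is a random rate vector $\alpha$ with finitely many values. Its nonzero values are its *candidates*, and an *$n$-design* has at most $n$ of them. The zero vector, which skips communication, is not counted.

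In each iteration, D-PSGD draws a fresh copy of $\alpha$ and mixes the local models with $W=I-L$, where $L=L(\alpha)$. The convergence bound in [1] depends on the design only through $\rho=\|\mathbb E[W^\top W]-J\|$. We work with the *gap*
$$\gamma(\alpha):=1-\rho=\min_{x\perp\mathbf 1,\ \|x\|=1}x^\top\,\mathbb E[2L-L^2]\,x. \tag{1}$$

### C. Cost Model

We use the cost models of [1], omitting the computation cost, which does not depend on the design. All coefficients are positive.

1) *Unicast:* the cost of $\alpha$ is $\sum_i c_i\deg_i(\alpha)$.
2) *Broadcast:* the cost is $\sum_i c_i\mathbb 1(\deg_i(\alpha)>0)$.
3) *Per-link:* the cost is $\sum_e c_e\mathbb 1(\alpha_e>0)$. In this model only, we require every candidate to satisfy $\|W\|\le1$, as all doubly stochastic matrices do.
4) *Time:* the cost is the least number of matchings that cover the support of $\alpha$.

We call the first three the *energy models*. The third also describes bandwidth consumption. In the first two we set $c_{(i,j)}:=c_i+c_j$, and $c$ always denotes the vector of link costs. In every energy model, the cost of $\alpha$ is then at most $c(\operatorname{supp}\alpha)$.

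### D. Design Objective

For a budget $C>0$, let $\Gamma_n(C)$ be the supremum of $\gamma(\alpha)$ over $n$-designs of expected cost at most $C$. This is the lower-level problem of [1, Eq. (18)], with the zero matrix added to the list. Let $\Gamma(C):=\sup_n\Gamma_n(C)$. We study the *worst-case loss*
$$\Lambda_n(m,\Delta,N):=\sup\frac{\Gamma(C)}{\Gamma_n(C)}.$$
The supremum is over topologies with at most $m$ nodes and degrees at most $\Delta$, and over all costs and budgets with $\Gamma(C)\ge1/N$. The parameters $m,\Delta,N$ are integers at least 3, or $\infty$.

## III. Optimization Framework

### A. From Designs to Rates

A positive gap constrains the mean of a design, even if some candidates have very large weights.

**Lemma III.1.** Let $\alpha$ have gap $\gamma>0$ and expected cost at most $C$, and let $w:=\mathbb E\alpha$.

(a) $\lambda_2(w)\ge\gamma/2$, and $d_i(w)\le2\Pr[d_i(\alpha)>0]$ for every node $i$.

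(b) In the energy models, $c^\top w\le2C$.

(c) If $|S|\le|V|/2$ and all links of $\partial S$ share a node, then $\Pr[\alpha(\partial S)>0]\ge\gamma|S|/2$.

The mean can be replaced by a sparse vector with no tiny entries. Fix $A:=2^{13}$.

**Lemma III.2.** For $\alpha$ as in Lemma III.1, there is a rate vector $u$ with $\lambda_2(u)\ge1$ that has at most $Am$ nonzero entries, each at least 1, and satisfies
$$d_{\max}(u)\le A\Pr[\alpha\ne0]/\gamma .$$
In the energy models it also satisfies $c^\top u\le AC/\gamma$.

### B. From Rates to Designs

An *$(n,P,Q)$-cover* of $u$ is a family of at most $n$ nonzero rate vectors $v^j$ such that
$$\sum_jv^j\ge u,\qquad\sum_jd_{\max}(v^j)\le P,\qquad\sum_jd_{\max}(v^j)\,c(\operatorname{supp}v^j)\le Q .$$
In the time model, $c(\operatorname{supp}v^j)$ is replaced by the time cost of $v^j$. Covers of several vectors combine into a cover of their sum, and their parameters add.

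**Lemma III.3.** If $u$ has an $(n,P,Q)$-cover, then
$$\Gamma_n(C)\ge\frac{\lambda_2(u)}{2\max\{P,Q/C\}}.$$
This bound is achieved with doubly stochastic mixing matrices.

**Lemma III.4.** Suppose that the nonzero entries of $v$ are at least $t>0$ and that $d_{\max}(v)\le a$. Let $k\ge1$ be an integer and $s:=1+4a/(kt)$. Then $v$ has a $(k,\,4a,\,2s\,c^\top v)$-cover in the energy models, and a $(k,\,4a,\,4as)$-cover in the time model.

## IV. Communication-efficient Design with Few Candidates

### A. Design of a Backbone

By Lemma III.4, putting links into a common candidate is costly when the largest load is far above the smallest rate. This ratio can be forced to be of order $m^2$. The next lemma lowers it to order $m$ on all links except those of an inexpensive forest.

**Lemma IV.1.** Let $u$ be as in Lemma III.2 in an energy model, and let $T\ge m$. There are rate vectors $v$ and $f$ with $\lambda_2(v+f)=\Omega(1)$ such that:

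(a) $v\le u$, the nonzero entries of $v$ are at least 1, and $d_i(v)\le2\min\{T,\ m^2/\deg_i(u)\}$ for all $i$;

(b) $c(\operatorname{supp}f)\le2c^\top u/T$ and $d_{\max}(f)\le2m^2$, with $f=0$ if $T>d_{\max}(u)$.

*Remark:* The forest joins every pair of nodes whose edge connectivity under $u$ is at least $T$. Once these pairs are contracted, we show that the squared currents through the nodes sum to at most $4T$ times the energy of the flow, plus a term for the sources. This is inequality (4) in the Appendix. It allows all loads to be capped at once, with no logarithmic loss.

### B. Overall Solution

*1) Algorithm:* Our upper bounds for the energy models all follow one procedure. The proofs specify its parameters.

> **Algorithm 1: List Compression**
> **input:** a design $\alpha$, a budget $C$, a length $n$
> 1. Replace $\mathbb E\alpha$ by the vector $u$ of Lemma III.2.
> 2. For bounds that involve $m$, apply Lemma IV.1 and reserve one candidate for $f$.
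> 3. Divide the remaining rates into bands by magnitude.
> 4. Share the remaining candidates among the bands, and cover each band.
> 5. Return the design given by Lemma III.3.

*2) Analysis:* The first theorem depends only on the size of the network.

**Theorem IV.2.** In each energy model,
$$\Lambda_1(m,\infty,\infty)=\Theta(m^2),\qquad\Lambda_n(m,\infty,\infty)=\Theta(1+m/n)\quad\text{for all }n\ge2 .$$

The second does not depend on the size at all. For $D\le M<\infty$, define
$$\Phi_n(M,D):=1+\frac{D\,(e^\beta-1)}{\min\{n,\,1+\beta\}},\qquad\beta:=\frac1n\ln\frac{2M}{D}. \tag{2}$$

**Theorem IV.3.** In each energy model, for all $n\ge1$, all $\Delta$, and all finite $N$,
$$\Lambda_n(\infty,\Delta,N)=\Theta\big(\Phi_n(N,\min\{\Delta,N\})\big).$$

*Remark:* For bounded degrees and $n\le\sqrt{\ln N}$, the loss is $\Theta(N^{1/n}/n)$. For arbitrary degrees, $O(N)$ candidates give a constant loss. The proof also shows that an $n$-design reaches a gap of $\Omega(\Gamma(C))$ when the budget is multiplied by $\Phi_n$.

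For the next two theorems, let $M:=\min\{m,N\}<\infty$, $D:=\min\{\Delta,M\}$, and $\ell:=\log_2(2M/D)$.

**Theorem IV.4.** In each energy model, $\Lambda_n(m,\Delta,N)=\Omega(1+D\ell/n)$ for all $n$, and this bound is tight for $n\ge12\ell$. Hence $\Theta(D\ell)$ candidates are necessary and sufficient for a constant loss.

**Theorem IV.5.** In the time model, $\Lambda_n(m,\Delta,N)=\Theta(1+D/n)$ for all $n\ge1$.

*Remark:* The condition $\|W\|\le1$ in the per-link model is used only in Lemma III.1(b). Without it, part (a) of that lemma gives $c^\top w\le2\kappa C$, where $\kappa:=\max_ec_e/\min_ec_e$. The upper bounds then hold with an extra factor $\kappa$, and the lower bounds are unchanged.

## V. Performance Limits

The lower bounds in Theorems IV.2–IV.5 come from three families of trees.

1) *A path with one expensive end node.* The path needs frequent communication, while the end node needs very little. A single candidate cannot serve both economically.
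2) *A chain of hubs.* Each hub has several expensive neighbors, and each such neighbor serves a cheap subtree. The subtree sizes grow geometrically along the chain, so each hub needs its own frequency.
3) *A star.* A short list must activate many leaves at once, and their exchanges cannot run in parallel.

**Theorem V.1.** Let $M:=\min\{m,N\}<\infty$ and $D:=\min\{\Delta,M\}$.

(a) In each energy model, $\Lambda_1(m,3,\infty)=\Omega(m^2)$ for finite $m$.

(b) In each energy model, $\Lambda_n(m,\Delta,N)=\Omega(\Phi_n(M,D))$.

(c) In the time model, $\Lambda_n(m,\Delta,N)=\Omega(1+D/n)$.

Since $(e^\beta-1)/(1+\beta)\ge\beta/2$, part (b) implies the bound $\Omega(1+D\ell/n)$. Theorem V.1 therefore contains all the lower bounds of Section IV.

## VI. Conclusion

We determined how the worst-case quality of Laplacian matrix sampling depends on the length of its list. A short list suffices when the degrees are small or the optimal gap is large. In general, a constant loss needs a list as long as the network is large, which is the regime of the experiments in [1].

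Our results concern the existence of good lists, and their constants are too large to predict behavior on a few dozen nodes. We have not analyzed running time, although Kadison–Singer rounding now has polynomial-time algorithms [16]. We leave open whether the factor $\kappa$ is needed in the per-link model when candidates with $\|W\|>1$ are allowed.

## Appendix

Besides the minimax theorem, we use two published results.

**Fact 1** ([10, Theorem 1.4]). Let $\xi_e$ be independent real random variables with finite support, let $z_e$ be vectors, and put $\sigma^2:=\|\sum_e\operatorname{Var}[\xi_e](z_ez_e^\top)^2\|$. There are outcomes $\varepsilon_e$ in the supports of the $\xi_e$ such that $\|\sum_e(\varepsilon_e-\mathbb E\xi_e)z_ez_e^\top\|\le4\sigma$.

**Fact 2** ([14], [15]). Fix nonnegative link costs $c$ and a set of node pairs. Suppose that a rate vector $y$ satisfies $y(\partial S)\ge1$ whenever $S$ separates one of the pairs. Then some forest of cost at most $2c^\top y$ connects every pair.

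### Proof of Lemma III.1

By (1), $\mathbb E[2L-L^2]\succeq\gamma(I-J)$.

(a) Dropping $L^2$ gives $\lambda_2(w)\ge\gamma/2$. Write $d=d_i(\alpha)$. Since $(L^2)_{ii}\ge d^2$, the $i$-th diagonal entry gives $\mathbb Ed^2\le2\mathbb Ed$. By Cauchy–Schwarz,
$$(\mathbb Ed)^2\le\Pr[d>0]\,\mathbb Ed^2\le2\Pr[d>0]\,\mathbb Ed.$$

(b) In the unicast and broadcast models, $c^\top w=\sum_ic_id_i(w)$. By (a), this is at most twice the expected broadcast cost, which is at most the expected unicast cost. In the per-link model, $L\preceq2I$ gives $4\alpha_e\le b_e^\top Lb_e\le4$, so $w_e\le\Pr[\alpha_e>0]$.

(c) Let $x$ be the indicator vector of $S$ and let $Y:=\alpha(\partial S)$. Then $x^\top Lx=Y$, and the entry of $Lx$ at the shared node is $\pm Y$. Hence
$$\gamma|S|/2\le\gamma\,x^\top(I-J)x\le\mathbb E[2Y-Y^2]\le\Pr[Y>0].\qquad\square$$

### Proof of Lemma III.2

Put $w:=2\mathbb E\alpha/\gamma$, so that $\lambda_2(w)\ge1$, and put $\hat c:=c/(c^\top w)$. In the time model, take $c=\mathbf 1$ here.

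The links with $\hat c_e>4$ have total rate at most $1/4$, so their Laplacian has norm at most $1/2$. Deleting them leaves a vector $w'$ with $\lambda_2(w')\ge1/2$.

For $e\in\operatorname{supp}w'$, let
$$z_e:=\big((L(w')^{+})^{1/2}b_e,\ \sqrt{\hat c_e}\big)\in\mathbb R^{|V|+1},$$
where $+$ denotes the pseudoinverse. Then $\|z_e\|^2\le8$. The positive semi-definite matrix $\sum_ew'_ez_ez_e^\top$ has diagonal blocks $I-J$ and $\hat c^\top w'\le1$. Its norm is therefore at most 2, and its trace is at most $|V|$.

Set $\theta_e:=1/(128\|z_e\|^2)\ge2^{-10}$. If $w'_e\ge\theta_e$, let $\xi_e=w'_e$. Otherwise, let $\xi_e$ equal $\theta_e$ with probability $w'_e/\theta_e$ and 0 with the remaining probability. Then $\operatorname{Var}\xi_e\le w'_e\theta_e$, so $\sigma^2\le2/128$.

Fact 1 gives outcomes $\varepsilon$ with error at most $1/2$. Reading off the two diagonal blocks and the trace, we obtain
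$$\tfrac12L(w')\preceq L(\varepsilon)\preceq\tfrac32L(w'),\qquad\hat c^\top\varepsilon\le\tfrac32,\qquad\sum_e\varepsilon_e\|z_e\|^2\le2|V| .$$
Each nonzero $\varepsilon_e$ is at least $\theta_e$, so there are at most $256|V|$ of them. Take $u:=2^{10}\varepsilon$. Loads are diagonal entries of the Laplacian, so the remaining claims follow from Lemma III.1(a) and (b). $\square$

### Proof of Lemma III.3

Let $Z:=\max\{P,Q/C\}$. Choose $\alpha=v^j/(2d_{\max}(v^j))$ with probability $d_{\max}(v^j)/Z$, and $\alpha=0$ otherwise. The expected cost is at most $Q/Z\le C$.

All loads are at most $1/2$, so $W$ is doubly stochastic and $0\preceq L\preceq I$. Hence $\mathbb E[2L-L^2]\succeq\mathbb EL\succeq L(u)/(2Z)$. $\square$

### Proof of Lemma III.4

Take $\lceil v_e/t\rceil\le2v_e/t$ copies of each link $e$. This multigraph has degrees at most $2a/t$, so greedy edge coloring splits it into at most $4a/t$ matchings. Divide these into at most $k$ groups of at most $s$ matchings each. Let $v^j_e$ be $t$ times the number of copies of $e$ in group $j$.

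Then $d_{\max}(v^j)$ is at most $t$ times the size of group $j$, and these bounds sum to at most $4a$. Link $e$ occurs in at most $2v_e/t$ groups, so the energy cost of the cover is at most $ts\sum_ec_e\cdot2v_e/t=2s\,c^\top v$. In the time model, each $v^j$ costs at most $s$. $\square$

### Proof of Lemma IV.1

Throughout, $x\perp\mathbf 1$, and we use $\|x\|_1^2\le m\|x\|^2$.

*Step 1: From throughput to rates.* Let $x\mapsto\varphi(x)\in\mathbb R^{E'}$ be linear, where $E'\subseteq E$. Define the *throughput* $F_i(x):=\sum_{e\in E',\,e\ni i}|\varphi_e(x)|$. Suppose that each $a_i>0$ is at least the number of links of $E'$ at $i$, and that $\sum_iF_i(x)^2/a_i\le\eta\|x\|^2$ for all $x$. We claim that there is $y\in[1,\infty)^{E'}$ with
$$d_i(y)\le2a_i\ \text{ for all }i,\qquad\sum_e\varphi_e(x)^2/y_e\le2\eta\|x\|^2\ \text{ for all }x. \tag{3}$$

Consider arrays $(y_{i,e})_{e\ni i}$ with $y_{i,e}\ge1$ and $\sum_ey_{i,e}\le2a_i$. Let $x$ be a centered Gaussian vector in $\mathbf 1^\perp$ whose covariance $\Sigma$ has trace 1. The quantity
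$$\Psi(y,\Sigma):=\sum_i\sum_{e\ni i}\mathbb E[\varphi_e(x)^2]/y_{i,e}$$
is convex in $y$ and linear in $\Sigma$, and both range over compact convex sets.

Given $\Sigma$, choose $y_{i,e}=1+a_i\mathbb E|\varphi_e|/\mathbb EF_i$, with $0/0:=0$. Since $\mathbb E\varphi_e^2=\frac\pi2(\mathbb E|\varphi_e|)^2$, we get
$$\Psi\le\frac\pi2\sum_i(\mathbb EF_i)^2/a_i\le2\eta.$$
By the minimax theorem, one array satisfies $\Psi\le2\eta$ for every $\Sigma$, including those of rank one. Taking $y_e:=\min_{i\in e}y_{i,e}$ proves (3).

*Step 2: The throughput inequality.* Call two nodes equivalent if every cut separating them has $u$-weight at least $T$. This is an equivalence relation, and a cut of weight less than $T$ splits no class. Let $\mathcal Z$ be the space of vectors in $\mathbf 1^\perp$ that are constant on each class.

For each $x$, let $z\in\mathcal Z$ be the unique vector such that $z'^\top L(u)z=z'^\top x$ for all $z'\in\mathcal Z$. Put $\varphi_e(x):=u_eb_e^\top z$ for $e\in E':=\operatorname{supp}u$. This is the electrical flow in the network with the classes contracted. It is linear in $x$ and vanishes on links inside a class. Because $\lambda_2(u)\ge1$, its energy satisfies
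$$\mathcal E:=\sum_e\varphi_e^2/u_e=z^\top L(u)z=z^\top x\le\sqrt{\mathcal E}\,\|x\|.$$
Thus $\mathcal E\le\|x\|^2$. For a class $X$, let $F_X:=\sum_{i\in X}F_i$. We claim that
$$F_X\le\|x\|_1,\qquad\sum_XF_X^2\le\|x\|_1^2+4T\mathcal E\le5T\|x\|^2. \tag{4}$$

The net outflow of $X$ is $\sum_{i\in X}x_i$, and the flow runs from larger to smaller values of $z$. It therefore decomposes, without cancellation, into simple paths of the contracted network with total value at most $\|x\|_1/2$.

Let $U$ be any set of $k$ classes. As long as two of them have not been separated, separate them by a cut of weight less than $T$. Each cut refines the induced partition of $U$, so at most $k-1$ cuts are used. Their union $B$ satisfies $u(B)\le(k-1)T$.

A path that visits $r$ classes of $U$ uses at least $r-1$ links of $B$. It adds at most twice its value to each of the corresponding $F_X$. Summing over the paths gives
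$$\sum_{X\in U}F_X\le\|x\|_1+2\sum_{e\in B}|\varphi_e|. \tag{5}$$
The case $k=1$ is the first claim in (4).

Now lay the links along $[0,\infty)$ in decreasing order of $|\varphi_e|/u_e$, giving link $e$ an interval of length $u_e$. Let $g$ equal $|\varphi_e|/u_e$ on that interval and 0 beyond the last one. Then $\int g^2=\mathcal E$ and $\sum_{e\in B}|\varphi_e|\le\int_0^{(k-1)T}g$. Put
$$h_1:=\|x\|_1,\qquad h_{k+1}:=2\int_{(k-1)T}^{kT}g\quad(k\ge1).$$
Let $F_{(1)}\ge F_{(2)}\ge\cdots$ be the sorted values $F_X$. By (5), $\sum_{j\le k}F_{(j)}\le\sum_{j\le k}h_j$ for every $k$. Summation by parts gives $\sum F_{(j)}^2\le\sum F_{(j)}h_j$, and hence $\sum F_{(j)}^2\le\sum h_j^2$. Cauchy–Schwarz on each interval gives $\sum_{j\ge2}h_j^2\le4T\mathcal E$. This proves (4).

*Step 3: Construction of $v$.* Let $a_i:=\min\{T,m^2/\deg_i(u)\}$, which is at least $\deg_i(u)$. By (4) and $\sum_i\deg_i(u)\le2Am$,
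$$\sum_i\frac{F_i^2}{a_i}\le\frac1T\sum_XF_X^2+\frac{\|x\|_1^2}{m^2}\sum_i\deg_i(u)\le(5+2A)\|x\|^2 .$$
Take $y$ from Step 1, and set $v_e:=\min\{u_e,y_e\}$ on $E'$ and $v_e:=0$ elsewhere. Then (a) holds, and $\sum_e\varphi_e^2/v_e\le A'\|x\|^2$ with $A':=11+4A$.

For $x\in\mathcal Z$ we have $\|x\|^2=\sum_e\varphi_e(x)\,b_e^\top x$. Cauchy–Schwarz then gives
$$x^\top L(v)x\ge\|x\|^2/A'\qquad(x\in\mathcal Z). \tag{6}$$

*Step 4: Construction of $f$.* If $T>d_{\max}(u)$, every class is a single node, and (6) proves the lemma with $f=0$. Otherwise, apply Fact 2 to $u/T$ and the equivalent pairs. This gives a forest $H$ that connects each class and has $c(H)\le2c^\top u/T$.

For large enough $\omega$, we have $\lambda_2(v+\omega\mathbf 1_H)\ge1/(2A')$. If not, a limit point of the minimizing unit vectors as $\omega\to\infty$ would be constant on the components of $H$. It would then lie in $\mathcal Z$ and violate (6).

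Fix such an $\omega$, and treat the links of $H$ as separate parallel links. Let $(\psi^v,\psi^H)$ be the electrical flow with demand $x$ in this network. It is linear in $x$ and satisfies $\sum_e(\psi^v_e)^2/v_e\le2A'\|x\|^2$. It is also acyclic, so its throughput at each node is at most $\|x\|_1$.

Step 1 thus applies to $\psi^H$ with $a_i=m^2$ and $\eta=1$. It gives $f$ on $H$ with $d_{\max}(f)\le2m^2$ and $\sum_e(\psi^H_e)^2/f_e\le2\|x\|^2$. Finally, $\|x\|^2=\sum_e(\psi^v_e+\psi_e^H)\,b_e^\top x$, so Cauchy–Schwarz gives $\lambda_2(v+f)\ge1/(2A'+2)$. $\square$

### Setup for Theorems IV.2–IV.5

The lower bounds follow from Theorem V.1, so we prove the upper bounds here. Fix a design within budget $C$ whose gap satisfies $\gamma\ge\Gamma(C)/2$, and take $u$ from Lemma III.2. By Lemma III.3, the loss is $O(R)$ once we find
$$\text{a vector with }\lambda_2=\Omega(1)\text{ that has an }\big(n,\,O(R/\gamma),\,O(RC/\gamma)\big)\text{-cover}. \tag{7}$$

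### Proof of Theorem IV.2

For $n=1$, apply Lemma IV.1 with $T>\max\{m,d_{\max}(u)\}$, so that $f=0$. The nonzero entries of $v$ are at least 1, so $v$ is a $(1,A/\gamma,2m^2c^\top u)$-cover of itself. This gives (7) with $R=m^2$.

For $2\le n<12$, take $T=m$. Then $v$ is a $(1,A/\gamma,2m\,c^\top u)$-cover of itself. If $f\ne0$, then $m\le d_{\max}(u)\le A/\gamma$, so $f$ is a $(1,2mA/\gamma,4m\,c^\top u)$-cover of itself. This gives (7) with $R=m$.

For $n\ge12$, apply Theorem IV.4 with $D=m$ and $\ell=1$. $\square$

### Proof of Theorem IV.3

Let $D:=\min\{\Delta,N\}$, and define $\beta$ by (2) with $M=N$. Put $\delta:=2AD$ and $a:=d_{\max}(u)\le A/\gamma\le2AN$. The nonzero entries of $u$ are at least 1, so $\deg_i(u)\le\min\{\Delta,a\}\le\delta$.

We will choose thresholds $1=\tau_0\le\tau_1\le\dots\le\tau_k$ with $\tau_k\ge N/D$ and $\tau_{j+1}\ge2\tau_j$ for $1\le j\le k-2$. Let $j^*\ge1$ be the first index with $\delta\tau_{j^*}\ge a$. For $j<j^*$, band $j$ consists of the links with $\tau_{j-1}\le u_e<\tau_j$. Band $j^*$ consists of those with $u_e\ge\tau_{j^*-1}$.

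The loads in band $j$ are at most $a_j:=\min\{a,\delta\tau_j\}$, and $\sum_{j\le j^*}a_j\le3a$. All covers below therefore have $P=O(1/\gamma)$.

*Case 1: $\beta\le\ln2$.* Take $k:=\lceil\log_2(2N/D)\rceil\le n$ and $\tau_j:=2^j$. Apply Lemma III.4 to each band with $\lfloor n/k\rfloor$ vectors. Since $a_j/\tau_{j-1}\le2\delta$, we get
$$Q=O(1+Dk/n)\,c^\top u=O(\Phi_n)\,c^\top u.$$

*Case 2: $\beta>\ln2$.* Take $k=n$ and let each band cover itself. If $j(e)$ is the band of $e$, then
$$Q\le\delta\sum_ec_eu_e\,\frac{\tau_{j(e)}}{u_e}. \tag{8}$$
If $\min\{n,\beta\}<4$, take $\tau_j:=e^{j\beta}$. Every ratio in (8) is then at most $e^\beta$, and $De^\beta=O(\Phi_n)$.

Otherwise we shift the thresholds at random. Let $s:=\min\{n,\beta\}/2\ge2$ and $y:=\beta-\ln s\ge s$. Draw $\theta$ uniformly from $[y-s,y]$, and set
$$\ln\tau_j:=\theta+(j-1)(\beta+3)\quad(1\le j<n),\qquad\ln\tau_n:=\ln\tau_{n-1}+y .$$
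Since $s\le n-2$, we have $\ln\tau_n\ge n\beta-2\ln s-s+3(n-2)\ge n\beta$. So $\tau_n\ge N/D$, as required.

Fix a link $e$ and let $j=j(e)$. Either its ratio in (8) is at most 1, or $\tau_{j-1}\le u_e<\tau_j$. In the latter case, if $j\in\{1,n\}$, the ratio is at most $e^y=e^\beta/s$. For the other $j$, the ratio equals $e^r$, where
$$r=\theta+(j-1)(\beta+3)-\ln u_e\in(0,\beta+3].$$
As $\theta$ varies, different indices $j$ give disjoint ranges of $r$, each with density $1/s$. These indices thus contribute at most $\frac1s\int_0^{\beta+3}e^r\,dr$ to the expected ratio.

Every ratio therefore has expectation $O(e^\beta/s)$. Hence some $\theta$ gives $Q=O(De^\beta/s)\,c^\top u=O(\Phi_n)\,c^\top u$.

In both cases, (7) holds with $R=\Phi_n$. $\square$

### Proof of Theorem IV.4

If $N\le m$, the bound follows from Theorem IV.3, because $\beta\le\ln2$. So let $M=m$ and $R:=1+D\ell/n$. Apply Lemma IV.1 with $T:=m^2n/D\ge m$.

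If $f\neq0$, then $T\le A/\gamma$. Since $2m^2=2TD/n$, the vector $f$ is a $\big(1,\ 2AD/(n\gamma),\ 4(D/n)c^\top u\big)$-cover of itself.

Let $a:=d_{\max}(v)\le\min\{2T,A/\gamma\}$, and let $K\ge0$ be the least integer with $4^KD\ge a$. For $0\le k<K$, band $k$ consists of the links with $4^k\le v_e<4^{k+1}$. Band $K$ consists of those with $v_e\ge4^K$. For $k<K$, the load of node $i$ in band $k$ is at most
$$\min\Big\{4^{k+1}\deg_i(u),\ \frac{2m^2}{\deg_i(u)}\Big\}\le4^kr_k,\qquad r_k:=\min\Big\{4D,\ \frac{3m}{2^k}\Big\}.$$
Here we used $\deg_i(u)\le D$ and bounded the minimum by the geometric mean. The loads in band $K$ are at most $a\le4^Kr_K$, where $r_K:=D$. Note that $r:=\sum_kr_k=O(D\ell)$.

Apply Lemma III.4 to band $k$ with $\lceil nr_k/(2r)\rceil$ vectors. The resulting cover of $v$ has
$$Q\le(2+16r/n)\,c^\top v=O(RC/\gamma),\qquad P\le4a+4\sum_{k<K}4^{k+1}D=O(a)=O(1/\gamma).$$

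Including $f$, we have used at most $n/2+K+2$ vectors. From $a\le2T$ we get $K\le\ell+\frac12+\frac12\log_2n$. For $n\ge12\ell\ge12$, it follows that
$$2K+4\le7\ell+\log_2n\le\tfrac7{12}n+\tfrac13n\le n.$$
So at most $n$ vectors are used, and (7) holds. $\square$

### Proof of Theorem IV.5

Every candidate costs at least 1, so $a:=d_{\max}(u)\le A\min\{1,C\}/\gamma$. Also $\delta:=\max_i\deg_i(u)\le\min\{\Delta,m,a\}\le2AD$.

Raise each nonzero entry of $u$ to at least $a/\delta$. This does not decrease $\lambda_2$, and the loads stay at most $2a$. Lemma III.4 gives an $(n,8a,8as)$-cover with $s=1+8\delta/n$. Thus (7) holds with $R=1+D/n$. $\square$

### Proof of Theorem V.1

The loss is always at least 1. We use the standard path bound for a rooted tree. If $\pi(i)$ is the path from $i$ to the root and $n_e$ is the number of nodes below link $e$, then
$$\frac1{\lambda_2(u)}\le\max_i\sum_{e\in\pi(i)}\frac{n_e}{u_e}. \tag{9}$$
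Indeed, by Cauchy–Schwarz, $(x_i-x_{\rm root})^2$ is at most the right side of (9) times $\sum_{e\in\pi(i)}u_e(b_e^\top x)^2/n_e$. Sum over $i$, and use $\|x\|^2\le\sum_i(x_i-x_{\rm root})^2$ for $x\perp\mathbf 1$.

In (a) and (b) we specify node costs and set $c_{(i,j)}=c_i+c_j$. We charge an $n$-design only its broadcast cost, which is the smallest of the three. The arguments therefore apply to all energy models.

**(a)** Take the path $1,\dots,m$, with $c_1=1$, all other node costs $m^{-3}$, and $C=m^{-2}$. Let $u_e=1$ on the first link and $u_e=m^2$ on the others.

Rooting at node $m$, (9) gives $\lambda_2(u)\ge1/2$. Also $d_{\max}(u)\le2m^2$ and $c^\top u\le3$. For large $k$, Lemma III.4 gives a $(k,8m^2,9)$-cover, so $\Gamma(C)\ge1/(36m^2)$.

A 1-design with positive gap must activate node 1, so its candidate has probability at most $C$. By Lemma III.1(a), all its mean rates are at most $2C$, and its gap is at most $4C(2-2\cos(\pi/m))\le4\pi^2/m^4$. The loss is therefore $\Omega(m^2)$.

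**(b)** *The instance.* Fix integers $r\ge1$, $s\ge2$, and $K\ge0$. Put $s_k:=s^{\min\{k,K\}}$ and $\nu:=6rs^K$. Take a path of hubs $0,\dots,K+1$, and attach $r$ *ports* to each hub. Each port of hub $k$ is the root of a binary tree with $s_k$ nodes, in which every child subtree has at most half the size of its parent subtree.

This tree has at most $\nu$ nodes and degrees at most $r+2$. A port of hub $k$ has cost $1/(rs_k)$, and every other node has cost $\nu^{-2}$. The budget is $C:=(K+1)/\nu$.

*A good design with many candidates.* Let $u_e=\nu$ between hubs. Let $u_e=s_k$ on the links from hub $k$ to its ports and inside their trees. Root the whole tree at hub $K+1$.

In (9), the links below a hub contribute at most 2, and the links between hubs contribute at most $\sum_{k\le K}4rs^k/\nu\le4/3$. So $\lambda_2(u)\ge1/4$. Moreover, $d_{\max}(u)\le3\nu$ and $c^\top u\le3(K+2)+3\le9(K+1)$. With enough vectors, Lemma III.4 gives a cover with $P=12\nu$ and $Q=27(K+1)$. Hence
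$$\Gamma(C)\ge1/(216\nu). \tag{10}$$

*Designs with $n$ candidates.* Consider an $n$-design within budget whose gap is $\gamma>0$. Order its candidates by probability, $p_1\le p_2\le\cdots$, and put $\sigma_j:=p_1+\dots+p_j$, with $\sigma_0:=0$.

For $k\le K$, any union of port trees of hub $k$ satisfies the hypotheses of Lemma III.1(c), since hub $K+1$ carries at least as many nodes. In particular, there is a least index $j(k)$ with $\sigma_{j(k)}\ge\gamma rs^k/4$.

For more than $r/2$ ports of hub $k$, the link to the hub is used by a candidate of index at least $j(k)$. Otherwise, Lemma III.1(c), applied to the trees of the remaining ports, would give $\sigma_{j(k)-1}\ge\gamma rs^k/4$. Each of these ports is active with probability at least $p_{j(k)}$. The budget then gives
$$\sum_{k=0}^K\frac{p_{j(k)}}{s^k}\le\frac{2(K+1)}\nu. \tag{11}$$

We draw two conclusions from (11). First, at least half of the indices $k$ satisfy $p_{j(k)}/s^k\le4/\nu$. For each such $k$,
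$$\frac{\gamma r}4\le\frac{\sigma_{j(k)}}{s^k}\le\sum_{j:\ p_j/s^k\le4/\nu}\frac{p_j}{s^k}.$$
Sum over these $k$. Each $j$ contributes a geometric series of total at most $8/\nu$, so $(K+1)\gamma r/8\le8n/\nu$. With (10),
$$\Gamma(C)/\gamma=\Omega\big(r(K+1)/n\big). \tag{12}$$

Second, $j(k)$ is nondecreasing, so it splits $\{0,\dots,K\}$ into at most $n$ intervals on which it is constant. On such an interval $[k,k']$,
$$p_{j(k)}=\sigma_{j(k')}-\sigma_{j(k)-1}\ge\gamma r(s^{k'}-s^k)/4 .$$
Keep only the first term of each interval in (11), and use (10). We obtain integers $l_1,\dots,l_n\ge0$ with $\sum_jl_j\ge K+1-n$ such that
$$\frac{\Gamma(C)}\gamma=\Omega\Big(\frac r{K+1}\sum_{j=1}^n(s^{l_j}-1)\Big). \tag{13}$$

*Choice of parameters.* If $M<2^{11}$, then $\Phi_n\le1+2M=O(1)$ and there is nothing to prove. Otherwise, let $r:=\lceil D/2^{12}\rceil$ and $Y:=M/(2^{11}r)$. Then $r+2\le\Delta$, $Y\ge1$, and $2^{-12}e^{n\beta}\le Y\le e^{n\beta}$. Whenever $s^K\le Y$, we have $216\nu\le M$, so the instance is admissible for $\Lambda_n(m,\Delta,N)$.

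First take $s=2$ and $K=\lfloor\log_2Y\rfloor$, so that $K+1=\Theta(n\beta)$. If $\beta\le20$, then (12) gives a loss of $\Omega(D\beta)$, which suffices.

If $\beta>20$, then $Y^{1/n}\ge2^{-12}e^\beta\ge4$. By convexity, the sum in (13) is at least
$$n\big(2^{(K+1)/n-1}-1\big)\ge nY^{1/n}/4.$$
The loss is thus $\Omega(De^\beta/\beta)$.

For $\beta>20$ we may instead take $K=n$ and $s=\lfloor Y^{1/n}\rfloor$. Then some $l_j$ is at least 1, and (13) gives $\Omega(De^\beta/n)$. The larger of these two bounds is $\Omega(\Phi_n)$.

**(c)** Take a star with $r:=\lfloor D/2\rfloor$ leaves and $C=1$. Activating one uniformly random link with weight $1/2$ shows that $\Gamma(C)\ge1/(2r)\ge1/N$.

Consider an $n$-design within budget whose gap is $\gamma>0$. Its candidates with at most $r/(2n)$ links together touch at most $r/2$ leaves. Apply Lemma III.1(c) to $\lceil r/2\rceil$ of the other leaves. It shows that the candidates with more than $r/(2n)$ links have total probability at least $\gamma r/4$.

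In a star, each activated link needs its own matching. Hence $\gamma r^2/(8n)\le1$, and the loss is at least $r/(16n)$. $\square$
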